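\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,array}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{The Capacity of Index Coding with Symmetric Neighboring Interference Detects Prime Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the single unicast index coding problem with symmetric neighboring interference (SNI-SUICP), $K$ receivers sit on a ring. Each knows every message except its own, the $D$ that follow it and the $U\le D$ that precede it. The capacity is at most $1/(D+1)$. Vaddi and Rajan showed that this value is attained when $U+1=\gcd(K,D+1)$, and asked for the capacity in general. We prove that for $n\ge2$, $K=n^2+n+1$, $U=n-1$ and $D\in\{n,n^2-1\}$, the capacity equals $1/(D+1)$ if and only if $n$ is a prime power. The converse covers nonlinear codes, unbounded block length and vanishing error. It follows that no finite formula made of arithmetic operations, floors, greatest common divisors and case distinctions gives the capacity of SNI-SUICP. Shannon-type inequalities on the messages and the codeword do not give it either: we show that on these instances their bound is $1/(D+1)$ for every $n$. The main step of the converse extracts an exact code over abelian groups from the limiting entropies of arbitrary codes whose rates tend to $D+1$.
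\end{abstract}

\section{Introduction and Background}
\label{sec1}

In index coding \cite{BK}, one transmitter serves several receivers over a noiseless broadcast channel, and each receiver already knows some of the messages. A single unicast index coding problem (SUICP) has messages $x_0,\dots,x_{K-1}$ and receivers $R_0,\dots,R_{K-1}$. Receiver $R_k$ wants $x_k$ and knows a set $\mathcal K_k$ of other messages. For messages of $t$ bits, let $\beta_t$ be the least number of broadcast bits that lets every receiver decode, with no restriction on the encoder. The broadcast rate and the capacity are
\begin{align*}
\beta=\inf_t\frac{\beta_t}{t},\qquad \mathcal C=\frac1\beta .
\end{align*}

The $(K,D,U)$ problem with symmetric neighboring interference (SNI-SUICP), where $U\le D$ and $U+D<K$, has
\begin{align*}
\mathcal K_k=\{x_{k+D+1},x_{k+D+2},\dots,x_{k+K-U-1}\}.
\end{align*}
Thus the $D$ messages after $x_k$ and the $U$ messages before it interfere at $R_k$. Through topological interference management \cite{TIM}, this models a ring of links that disturb only their neighbors.

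Maleki, Cadambe and Jafar \cite{MCJ} proved the outer bound
\begin{align}
\label{outer}
\mathcal C\le\frac1{D+1}
\end{align}
and showed that it is tight as $K\to\infty$. For $U=D=1$, Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained $\mathcal C=\lfloor K/2\rfloor/K$, with a converse from a linear program of Shannon-type inequalities. Vaddi and Rajan \cite{VR1} showed that \eqref{outer} is tight when $U=\gcd(K,D+1)-1$, and posed the capacity for arbitrary parameters as an open problem. They later gave further achievable rates \cite{VR2,VR3}, among them
\begin{align}
\label{inner}
\beta\le K\big/\lfloor K/(D+1)\rfloor .
\end{align}

These results suggest that the general answer is a formula in floors and greatest common divisors, with a Shannon-type converse. We show that both expectations are false.

\subsection{Contributions}
Let $n\ge2$ and consider the instances
\begin{align}
\label{family}
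K=n^2+n+1,\quad U=n-1,\quad D\in\{n,\ n^2-1\}.
\end{align}
Here $\gcd(K,D+1)=1$, so \cite{VR1} does not apply.
\begin{itemize}
\item For \eqref{family}, the capacity is $1/(D+1)$ if and only if $n$ is a prime power (Theorem \ref{thm2}). Linearity of the codes is not assumed.
\item For \eqref{family}, Shannon-type inequalities on the messages and the codeword give exactly \eqref{outer}, for every $n$ (Theorem \ref{thm3}). So they fail to give the capacity of infinitely many instances, including $(43,6,5)$.
\item No finite formula in arithmetic operations, floors, greatest common divisors and case distinctions gives the capacity of SNI-SUICP for all parameters (Theorem \ref{thm4}).
\end{itemize}
When $n$ is not a prime power we prove that \eqref{outer} is strict, but we do not find the value of the capacity.

Non-Shannon inequalities are known to be needed for certain specially constructed index coding problems and guessing games \cite{SJ,Baber}. Here the need arises inside a standard symmetric model. The achievability part of Theorem \ref{thm2} uses a classical trinomial (see \cite{Golomb} for the binary case) and the method of cyclic codes for circulant graphs \cite{GR}. The new part is the converse. Excluding codes of rate exactly $D+1$ would not be enough, since the capacity of a network can be approached without being attained \cite{DFZ}.

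The closest techniques are the following. Yashfe \cite{Yashfe} used the copy lemma and the Ahlswede--K\"orner lemma to recover groups from limits of entropy functions, and we use the same two tools. B\'erczi \textit{et al.} \cite{Berczi} showed that a tensor product with the three-point line lets one intersect two flats of a matroid. Step 4 of Appendix B is an entropic version of this idea, in which the intersections inherit the product structure. Abelian groups were extracted from exact codes in \cite{Matus,DFZ}. The generalized bisymmetry equation that appears in Step 6 was solved in \cite{ABH}. Triangular arrays whose apex depends only on the two ends of the base were studied in \cite{BH}.

Message indices are taken modulo $K$, and $[a:b]=\{a,\dots,b\}$. Section \ref{sec2} collects known facts about limits of entropy functions. Section \ref{sec3} contains the results, and Section \ref{sec4} lists open questions. The longer proofs are in the appendices.

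\section{Review of Almost Entropic Polymatroids}
\label{sec2}

A \emph{polymatroid} is a finite set $E$ with a monotone submodular rank function $h$ on its subsets, with $h(\emptyset)=0$. It is \emph{almost entropic} if $h$ is a limit of functions $A\mapsto c\,H(X_A)$, where $c>0$ and $(X_e)_{e\in E}$ are random variables with finite ranges. We write $AB$ for $A\cup B$, and put
\begin{align*}
h(A|B)&=h(AB)-h(B),\\
I(A;B|C)&=h(A|C)-h(A|BC).
\end{align*}
We say that $B$ \emph{determines} $A$, written $A\preceq B$, if $h(A|B)=0$. We write $A\equiv B$ if each determines the other. Sets are \emph{independent} if the rank of their union is the sum of their ranks. A \emph{point} is an element of rank one.

In every polymatroid,
\begin{align}
\label{meet}
I(A;B|C)=0,\ Z\preceq AC,\ Z\preceq BC\ \Longrightarrow\ Z\preceq C,
\end{align}
because $h(Z|C)\le I(AZ;BZ|C)=I(A;B|C)$.

\begin{definition}
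Three sets form a \emph{sum triple} if they are pairwise independent and any two of them determine the third.
\end{definition}
The model is $(X,X',X+X')$ with $X,X'$ independent and uniform on a finite group. The three members of a sum triple have equal rank. Three pairwise independent points of joint rank two form a sum triple.

The next lemma goes back to \cite{ZY,MMRV}. For the form used here, see \cite[Sec.~2 and Prop.~3.13]{BFP}.

\begin{lemma}
\label{lemma1}
Let $(E,h)$ be almost entropic and let $A,B\subseteq E$.
\begin{itemize}
\item[(a)] The contraction $h(\cdot|B)$ is almost entropic.
\item[(b)] (\emph{Copying $A$ over $B$.}) There is an almost entropic extension containing a copy $\bar A=\{\bar a:a\in A\}$ with $I(\bar A;E|B)=0$. Here $\bar a=a$ whenever $a\preceq B$. The map that sends each $a$ to $\bar a$ and fixes every element of $E$ determined by $B$ preserves all ranks.
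\item[(c)] (\emph{Ahlswede--K\"orner.}) There is an almost entropic extension by an element $z\preceq A$ with $h(A_0|z)=h(A_0|B)$ for all $A_0\subseteq A$.
\end{itemize}
\end{lemma}
Part (b) is the usual copy lemma, with the base enlarged to all elements determined by $B$. If a subset of $A$ is independent of $B$, then its copy is independent of $E$.

\begin{lemma}[cf.\ \cite{MMRV,BFP}]
\label{lemma2}
Suppose that $I(A;B|C)=I(A;C|B)=I(B;C|A)=0$ in an almost entropic polymatroid. Then some almost entropic extension has an element $z$ of rank $I(A;B)$ that is determined by each of $A$, $B$ and $C$.
\end{lemma}
\begin{proof}
The hypothesis gives $I(A;B)=I(A;C)=I(B;C)=I(AB;C)$. Apply Lemma \ref{lemma1}(c) to the pair $(AB,C)$. Then $h(z)=I(AB;C)$ and $I(A;z)=I(A;C)=h(z)$, so $z\preceq A$. Likewise $z\preceq B$, and \eqref{meet} gives $z\preceq C$.
\end{proof}

The hypothesis holds when $A,B,C$ have rank $2$, their pairwise unions have rank $3$, and $h(ABC)=4$. We call this the \emph{three-line condition}. In this case $z$ is a point.

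The last lemma is the standard passage from index codes to storage codes (cf.\ \cite{Maz}).

\begin{lemma}
\label{lemma3}
If the $(K,D,U)$ SNI-SUICP has $\beta=D+1$, then there is an almost entropic polymatroid on $V=\{x_0,\dots,x_{K-1}\}$ such that, for all $k$,
\begin{align}
\label{storage}
h(x_k)\le1,\quad x_k\preceq\mathcal K_k,\quad h(V)\ge K-D-1.
\end{align}
The same holds if the rate $D+1$ is approached with vanishing error probability for independent uniform messages.
\end{lemma}
\begin{proof}
Take codes whose rates tend to $D+1$. For each code, let $Y$ be the codeword of independent uniform $t$-bit messages $X_k$. The functions $A\mapsto H(X_A|Y)/t$ are uniformly bounded, and they are almost entropic by Lemma \ref{lemma1}(a). Every limit point satisfies \eqref{storage}. For vanishing error, the middle condition follows from Fano's inequality.
\end{proof}

\section{Capacity of SNI-SUICP with $n^2+n+1$ Messages}
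\label{sec3}

From now on $n\ge2$ and $K=n^2+n+1$, unless stated otherwise. For $A\subseteq\ZZ_K$ we write $x_A=\{x_k:k\in A\}$, and $V=x_{\ZZ_K}$. Define
\begin{align*}
\Gamma_k&=\{k,\ k+1,\ k+n+1\},\\
T_k&=\{k+i+tn:\ 0\le t<i\le n\}.
\end{align*}
The sets $\Gamma_k$ are called \emph{triads}.

\begin{definition}
Elements $(x_k)_{k\in\ZZ_K}$ of a polymatroid form a \emph{Singer family of order $n$} if, for all $k$,
\begin{align*}
h(x_k)\le1,\quad x_{k+n+1}\preceq x_kx_{k+1},\quad h(V)\ge n+1.
\end{align*}
Its \emph{spokes} are $s_j=x_j$ for $j\in[0:n]$. Its \emph{rim} consists of $r_j=x_{j+n+1}$ for $j\in[0:n-1]$ and $r_n=x_{-1}$. Indices of spokes and rim elements are taken modulo $n+1$.
\end{definition}
The name refers to the period $n^2+n+1$, which is that of a Singer cycle of a projective plane.

\begin{lemma}
\label{lemma4}
A Singer family in any polymatroid has the following properties.
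\begin{itemize}
\item[(i)] Any $n+1$ consecutive members are independent points and determine $V$.
\item[(ii)] Every $x_{\Gamma_k}$ is a sum triple, and $(x_{nk})_k$ is again a Singer family.
\item[(iii)] The set $x_{T_k}$ has rank $n$. Together with any one of $x_{k-n},\dots,x_k$, it determines $V$.
\item[(iv)] Every $(s_j,s_{j+1},r_j)$ is a sum triple. The rim has rank $n$, and any $n$ rim elements determine the remaining one.
\item[(v)] If $(x'_k)$ is a second Singer family with $x'_k\equiv x_k$ for $k\in[-1:2n-1]$, then $x_k'\equiv x_k$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}
\label{thm1}
If an almost entropic polymatroid contains a Singer family of order $n\ge2$, then $n$ is a prime power.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

For $D=n^2-1$, the conditions \eqref{storage} describe a Singer family. For $D=n$ they describe the dual of one. Almost entropic polymatroids are not closed under duality (see \cite[Sec.~2]{BFP}), so this case needs its own argument.

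\begin{lemma}
\label{lemma5}
If an almost entropic polymatroid satisfies \eqref{storage} for $(n^2+n+1,n,n-1)$, then some almost entropic polymatroid contains a Singer family of order $n$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}
\label{thm2}
Let $n\ge2$, $K=n^2+n+1$, $U=n-1$ and $D\in\{n,n^2-1\}$. The capacity of the $(K,D,U)$ SNI-SUICP is $1/(D+1)$ if $n$ is a prime power. Otherwise it is strictly smaller, even if vanishing error probability is allowed.
\end{theorem}
\begin{proof}
\textit{Converse.} Suppose that the rate $D+1$ can be approached, and take $h$ from Lemma \ref{lemma3}. If $D=n^2-1$, then $\mathcal K_k=\{x_{k-n-1},x_{k-n}\}$, so $(x_k)$ is a Singer family. If $D=n$, Lemma \ref{lemma5} provides one. By Theorem \ref{thm1}, $n$ is a prime power.

\textit{Achievability.} Let $n$ be a power of the prime $p$, and let $g(z)=1+z^n+z^{n+1}\in\mathbb F_p[z]$. Modulo $g$ we have $z^n(1+z)=-1$. Raising this to the power $n$ gives $z^{n^2}(1+z^n)=-1$. Since $1+z^n=-z^{n+1}$, we get $z^K=1$. Thus $g$ divides $z^K-1$. For messages $x_k\in\mathbb F_p$, put $x(z)=\sum_kx_kz^k$.

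For $D=n$, broadcast the $n+1$ coefficients of $x(z)\bmod g$. The elements $z^k,\dots,z^{k+n}$ form a basis of $\mathbb F_p[z]/(g)$. For $j\in[1:n-1]$, the element
\begin{align*}
z^{k-j}=-z^{k-j+n}-z^{k-j+n+1}
\end{align*}
lies in the span of $z^{k+1},\dots,z^{k+n}$. So after $R_k$ subtracts its side-information, the coordinate of $z^k$ in this basis is $x_k$.

For $D=n^2-1$, broadcast $g(z)x(z)\bmod(z^K-1)$. This lies in a fixed space of dimension $K-n-1=n^2$. Its coefficient of $z^k$ is $x_k+x_{k-n}+x_{k-n-1}$, from which $R_k$ decodes.

Both codes have length $D+1$. Writing $t$ bits as $\lceil t/\log_2p\rceil$ symbols and letting $t\to\infty$ gives $\beta\le D+1$, which meets \eqref{outer}.
\end{proof}

The \emph{Shannon bound} $\beta_S$ is the least value of $\hat h(y)$ over all polymatroids $\hat h$ on $V\cup\{y\}$ such that $\hat h(A)=|A|$ for $A\subseteq V$, $y\preceq V$, and $x_k\preceq y\mathcal K_k$ for all $k$. It is the best lower bound on $\beta$ obtainable from Shannon-type inequalities on the messages and the codeword $y$. We have $\beta_S\ge D+1$, since $y$ and $K-D-1$ consecutive messages determine the next message, and hence all of $V$.

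\begin{lemma}
\label{lemma6}
For every $n\ge2$ there is a matroid on $\ZZ_K$ whose elements $0,1,\dots,K-1$ form a Singer family of order $n$.
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

\begin{theorem}
\label{thm3}
For the instances \eqref{family}, $\beta_S=D+1$ for every $n\ge2$. Hence $\beta_S<\beta$ whenever $n$ is not a prime power.
\end{theorem}
\begin{proof}
We first find a matroid $h$ of rank $K-D-1$ that satisfies \eqref{storage}. For $D=n^2-1$, take the matroid of Lemma \ref{lemma6}.

For $D=n$, take its dual and replace each index $k$ by $-k$. To check this, put $J_k=[k-n:k+n-1]\setminus\{k\}$. Since $J_k\subseteq T_{k-n-1}$, Lemma \ref{lemma4}(i) and (iii) show that $k$ is not in the closure of $J_k$. So in the dual matroid, $k$ is in the closure of $(J_k\cup\{k\})^c=[k+n:k+n^2]$. After the reflection this is the condition $x_k\preceq\mathcal K_k$.

Now put $\hat h(A)=|A|$ and $\hat h(Ay)=D+1+h(A)$ for $A\subseteq V$. Adding a message raises $h$ by at most one, and $\hat h(Vy)=K$. Hence $\hat h$ is monotone and submodular. It meets all the constraints and has $\hat h(y)=D+1$. The last claim follows from Theorem \ref{thm2}.
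\end{proof}

An \emph{elementary formula} is an expression built from $K,D,U$ and rational constants in finitely many steps. The allowed steps are the four arithmetic operations, the floor, the greatest common divisor of two integers, and a case distinction on the sign of an expression. Ceilings, remainders, minima and maxima are therefore allowed. The capacity results quoted in Section \ref{sec1}, with their conditions, are all of this form.

\begin{theorem}
\label{thm4}
No elementary formula vanishes exactly when \eqref{outer} is tight. In particular, no elementary formula equals the capacity of SNI-SUICP for all $(K,D,U)$.
\end{theorem}
\begin{proof}
Call a function of $n$ \emph{tame} if, on each residue class of some modulus, it agrees for large $n$ with a rational function over $\mathbb Q$. Arithmetic operations preserve tameness. So do case distinctions, because a rational function eventually has constant sign.

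For floors, write a rational function as $P(n)+\epsilon(n)$ with $P\in\mathbb Q[n]$ and $\epsilon(n)\to0$. The fractional part of $P(n)$ is periodic and the sign of $\epsilon(n)$ is eventually constant. So on each class of a finer modulus, the floor eventually differs from $P(n)$ by a constant. In particular, an integer-valued tame function is eventually polynomial on each class.

For two such polynomials, not both zero, write them as $FP_1$ and $FP_2$, where $F\in\mathbb Q[n]$ and $P_1,P_2\in\ZZ[n]$ are coprime over $\mathbb Q$. The greatest common divisor of their values is $|F(n)|\gcd(P_1(n),P_2(n))$. By B\'ezout's identity the last factor divides a fixed nonzero integer, so it is periodic in $n$.

Hence every elementary formula is tame along $(n^2+n+1,n,n-1)$. Its zeros there agree, for large $n$, with a union of residue classes. The prime powers form an infinite set of density zero, so they are not such a set. Theorem \ref{thm2} completes the proof.
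\end{proof}

\begin{remark}
For $D=n$ and $U=n-1$, the ring size $n^2+n+1$ is the first at which \eqref{outer} can be tight without $n+1$ dividing $K$. Suppose that it is tight for some $K\in[2n+1:n^2+n]$ not divisible by $n+1$. Step 1 of Appendix C is valid for this $K$. It gives a polymatroid in which any $n+1$ consecutive indices are independent points and $i+n+1\preceq\{i,i+1\}$. Hence also $i\preceq\{i+1,i+n+1\}$. Induction on $t$ gives $0\preceq[1:t]\cup\{t(n+1)\}$. Taking $t=\lceil K/(n+1)\rceil\le n$ yields $0\preceq[1:n]$, a contradiction.
\end{remark}

\begin{example}
For $(K,D,U)=(7,2,1)$, the binary code of Theorem \ref{thm2} is
\begin{align*}
c_0&=x_0+x_3+x_4+x_5,\\
c_1&=x_1+x_4+x_5+x_6,\\
c_2&=x_2+x_3+x_4+x_6.
\end{align*}
Receiver $R_2$ has interference from $x_1,x_3,x_4$, and decodes from $c_0+c_2=x_0+x_2+x_5+x_6$. The capacity is $1/3$.
\end{example}

\begin{example}
Table \ref{table1} lists the first instances with $D=n$. For $(43,6,5)$, Theorem \ref{thm2} and \eqref{inner} give $6/43\le\mathcal C<1/7$.
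\end{example}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$(K,D,U)$ & $1/\beta_S$ & Capacity & Field of the code\\
\hline
$(7,2,1)$ & $1/3$ & $1/3$ & $\mathbb F_2$\\
$(13,3,2)$ & $1/4$ & $1/4$ & $\mathbb F_3$\\
$(21,4,3)$ & $1/5$ & $1/5$ & $\mathbb F_2$\\
$(31,5,4)$ & $1/6$ & $1/6$ & $\mathbb F_5$\\
$(43,6,5)$ & $1/7$ & $<1/7$ & --\\
$(57,7,6)$ & $1/8$ & $1/8$ & $\mathbb F_7$\\
$(73,8,7)$ & $1/9$ & $1/9$ & $\mathbb F_2$\\
$(91,9,8)$ & $1/10$ & $1/10$ & $\mathbb F_3$\\
$(111,10,9)$ & $1/11$ & $<1/11$ & --\\
\hline
\end{tabular}
\vspace{5pt}
\caption{The instances $(n^2+n+1,n,n-1)$ for $n\in[2:10]$.}
\label{table1}
\end{table}

\section{Discussion}
\label{sec4}
Any solution of the problem posed in \cite{VR1} has to distinguish prime powers from other integers, and its converse has to go beyond the Shannon bound. The following questions are not settled here.
\begin{itemize}
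\item What is the capacity of \eqref{family} when $n$ is not a prime power? Our proof gives no explicit gap, even for $(43,6,5)$.
\item Do vector linear codes, over a field chosen for the instance, always approach the capacity of SNI-SUICP?
\item The triple $(K,D+1,D-U)=(n^2+n+1,n+1,1)$ is the parameter set of a projective plane. For which other parameter sets of symmetric designs is \eqref{outer} tight?
\end{itemize}

\section*{APPENDIX A}
\subsection*{Proof of Lemma \ref{lemma4}}

(i) By the recursion, any $n+1$ consecutive members determine $V$. Each has rank at most one and $h(V)\ge n+1$, so they are independent points.

(ii) The set $x_{\Gamma_k}$ has rank $2$, and $x_{k+1},x_{k+n+1}$ are independent by (i). Hence
\begin{align}
\label{back}
x_k\preceq x_{k+1}x_{k+n+1}.
\end{align}
Multiplication by $n$ permutes $\ZZ_K$. Since $n(n+1)=-1$ in $\ZZ_K$, it acts on triads by
\begin{align}
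\label{rotate}
(j,j+1,j+n+1)\mapsto(k+1,k+n+1,k),
\end{align}
where $k=nj-1$. So \eqref{back} says that $(x_{nj})_j$ is a Singer family. Applying \eqref{back} to that family gives $x_{k+1}\preceq x_{k+n+1}x_k$. Thus every pair in $x_{\Gamma_k}$ has rank $2$.

(iii) For $t\ge1$, the element $x_{k+i+tn}$ is determined by $x_{k+i-1+(t-1)n}$ and $x_{k+i+(t-1)n}$. Induction on $t$ gives $x_{T_k}\equiv x_{[k+1:k+n]}$. Given this set and one of $x_{k-n},\dots,x_k$, the triads $\Gamma_{k-n},\dots,\Gamma_{k-1}$ yield the others, and these determine $V$.

(iv) The triples $(s_j,s_{j+1},r_j)$ correspond to $\Gamma_0,\dots,\Gamma_{n-1}$ and $\Gamma_{-1}$. So any $n$ rim elements and one spoke determine all spokes. It follows that any $n$ rim elements have rank $n$. The whole rim lies in $x_{T_n}$, because $-1=n+n+(n-1)n$ in $\ZZ_K$. So it also has rank $n$.

(v) By (iv) and (ii),
\begin{align*}
x'_{2n}&\preceq x_{-1}x_{[n+1:2n-1]}\preceq x_{[n+1:2n]},\\
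x'_{2n}&\preceq x_{n-1}x_n\preceq x_nx_{2n}.
\end{align*}
The points $x_n,\dots,x_{2n}$ are independent, so \eqref{meet} gives $x'_{2n}\preceq x_{2n}$. By symmetry $x'_{2n}\equiv x_{2n}$. Now shift all indices by one and repeat. \qed

\section*{APPENDIX B}
\subsection*{Proof of Theorem \ref{thm1}}

Steps 1--3 build an independent copy of the family, together with coordinatewise ``differences''. Steps 4 and 5 use these to produce an exact code, possibly over infinite alphabets. Steps 6 and 7 analyze that code. All extensions come from Lemmas \ref{lemma1} and \ref{lemma2}, so they are almost entropic.

\step{Step 1: Replacing one spoke.}
Fix $j$ and copy $V$ over the spokes other than $s_j$. The copy is a Singer family, and $\bar s_j$ is independent of all earlier elements. Among the spokes and the rim, only $s_j,r_{j-1},r_j$ change. Put
\begin{align*}
A=s_j\bar s_j,\qquad B=r_{j-1}\bar r_{j-1},\qquad C=r_j\bar r_j .
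\end{align*}
For all $a\in A$, $b\in B$ and $c\in C$, Lemma \ref{lemma4}(iv) gives
\begin{align}
\label{planes}
aB\equiv Ab\equiv As_{j-1},\qquad aC\equiv Ac\equiv As_{j+1}.
\end{align}
As $n\ge2$, the four points $s_{j-1},s_j,s_{j+1},\bar s_j$ are independent. Hence $A,B,C$ have rank $2$, $h(AB)=h(AC)=3$, $h(ABC)=4$ and $h(BC)\ge3$.

Let $R$ be the rim and $\bar R$ its copy. By Lemma \ref{lemma4}(iv), $\bar R\preceq R\bar r_j$, so $h(R\bar R)\le n+1$. The set $R\bar RA\equiv V\bar s_j$ has rank $n+2$. Submodularity for $R\bar R$ and $ABC$, which both contain $BC$, gives
\begin{align*}
h(BC)\le(n+1)+4-(n+2)=3 .
\end{align*}
So the three-line condition holds, and we obtain a point $\delta_j$ determined by each of $A,B,C$.

By \eqref{planes}, each point of $A$ is independent of $C$, and each point of $BC$ is independent of $A$. So each of the six points is independent of $\delta_j$. Therefore $\delta_j$ forms a sum triple with each of the pairs $A$, $B$ and $C$.

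\step{Step 2: Replacing all spokes.}
Perform Step 1 for $j=0,\dots,n$, each time on the latest copy. Call the last family $(x_k')$, let $V'$ be its set of members, and put $\Delta=\delta_0\cdots\delta_n$.

Each new spoke is independent of everything before it, so $V$ and $V'$ are independent. For $j\in[0:n]$, $(x_j,x_j',\delta_j)$ is a sum triple. So any two of $V,V',\Delta$ determine the third. Since $h(VV')=2n+2$ and $h(\Delta)\le n+1$, the triple $(V,V',\Delta)$ is a sum triple.

The spokes and the rim have indices $[-1:2n]$. For these $k$, Step 1 gives $x_k\Delta\equiv x_k'\Delta$. Both families remain Singer families in the contraction by $\Delta$, since each is independent of $\Delta$. Lemma \ref{lemma4}(v), applied in that contraction, gives
\begin{align}
\label{invariant}
x'_k\preceq x_k\Delta\quad\text{for all }k .
\end{align}

\step{Step 3: Differences for all coordinates.}
For $m=n+1,\dots,K-1$ in turn, we construct a point
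\begin{align}
\label{delta}
\delta_m\preceq\delta_{m-n-1}\delta_{m-n}\preceq\Delta
\end{align}
such that $(x_m,x'_m,\delta_m)$ is a sum triple. Suppose this has been done below $m$. Put
\begin{align*}
(a,b,c)&=(x_{m-1},x_m,x_{m+n}),\\
\delta&=\delta_{m-1},\qquad \Theta=\delta_{m-n-1}\delta_{m-n},
\end{align*}
and let $a',b',c'$ be the corresponding members of $V'$. Then $(a,b,c)$, $(a',b',c')$ and $(a,a',\delta)$ are sum triples.

The three points of $\delta\Theta$ are independent, because together with $V$ they determine the independent points $x'_{m-1},x'_{m-n-1},x'_{m-n}$. We have $b'\preceq x'_{m-n-1}x'_{m-n}\preceq V\Theta$, and $b'\preceq b\Delta$ by \eqref{invariant}. As $V$ and $\Delta$ are independent, $I(V;\Delta|b\Theta)=0$. So \eqref{meet} gives $b'\preceq b\Theta$.

Copy $aba'b'$ over $c\Delta$. This base determines $\delta$ and $\Theta$, and it determines $c'$ by \eqref{invariant}. Hence $(\bar a,\bar b,c)$, $(\bar a',\bar b',c')$ and $(\bar a,\bar a',\delta)$ are sum triples, and $\bar b'\preceq\bar b\Theta$. Since $b$ is independent of $c\Delta$, its copy $\bar b$ is independent of $V\Delta$. So the six points of $ab\bar b\delta\Theta$ are independent.

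Starting from $a\delta bb'\bar b$, the six sum triples above determine
\begin{align*}
c,\quad a',\quad c',\quad \bar a,\quad \bar a',\quad \bar b'
\end{align*}
in this order. So $\bar b'$ is determined both by $a\delta\,bb'\bar b$ and by $\Theta\,bb'\bar b$. The set $a\delta$ is independent of $\Theta bb'\bar b\equiv\Theta b\bar b$. By \eqref{meet},
\begin{align*}
\bar b'\preceq bb'\bar b .
\end{align*}

The sets $bb'$, $\bar b\bar b'$ and $\Theta$ have rank $2$. Their pairwise unions are equivalent to $bb'\bar b$, $b\Theta$ and $\bar b\Theta$, which have rank $3$. Their total union is equivalent to $b\bar b\Theta$, which has rank $4$. Lemma \ref{lemma2} gives a point $\delta_m$ determined by $bb'$ and by $\Theta$. Since $\delta_m\preceq\Delta$, it is independent of $b$ and of $b'$. This completes the induction.

\step{Step 4: A modular lattice.}
Copy $x_1,x_1',\delta_1,x_{n+1},x'_{n+1},\delta_{n+1}$ over $x_0x_0'$, and call the copies $e,e',e'',f,f',f''$. Then $(e,e',e'')$, $(f,f',f'')$ and $(x_0,e,f)$ are sum triples, and $ee'$ is independent of $VV'$. So
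\begin{align*}
W=Ve,\qquad W'=V'e',\qquad W''=\Delta e''
\end{align*}
form a sum triple. We also have $f\preceq x_0e$, $f'\preceq x_0'e'$ and, by \eqref{delta}, $f''\preceq\delta_0e''$.

Apply Lemma \ref{lemma2} in turn to every triple of subsets that satisfies its hypothesis. Do the same to the resulting polymatroid, and continue indefinitely. From now on we work with finite subsets of the union of this chain. The element promised by Lemma \ref{lemma2} is then always present.

Call $A\preceq W$ \emph{additive} if there is a sum triple $(A,A',A'')$ with $A'\preceq W'$ and $A''\preceq W''$. Every $x_k$ is additive, and so are $e$ and $f$. Let $\mathcal M$ be the set of additive sets modulo $\equiv$, ordered by $\preceq$. We claim that $\mathcal M$ is a lattice, with union as join, in which
\begin{align}
\label{valuation}
h(A\wedge B)=h(A)+h(B)-h(AB).
\end{align}

Let $A$ and $B$ be additive. Then $(AB,A'B',A''B'')$ is a sum triple, so $AB$ is additive. Put $C=A'B''$. Since $AC\equiv AA''B''$, $BC\equiv BA'B'$ and $ABC\equiv ABA'B'$, we have
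\begin{align*}
h(C)&=h(A)+h(B),& h(AC)&=h(A)+h(AB),\\
h(ABC)&=2h(AB),& h(BC)&=h(B)+h(AB).
\end{align*}
So $A,B,C$ satisfy the hypothesis of Lemma \ref{lemma2}. We obtain $z$ of rank $I(A;B)$, determined by $A$ and by $B$. By symmetry we obtain $z'$ for $A',B'$ and $z''$ for $A'',B''$, of the same rank.

The set $zz'$ is determined by $AA'$ and by $BB'$, and
\begin{align*}
h(zz')=2I(A;B)=I(AA';BB').
\end{align*}
Hence $I(AA';BB'|zz')=0$. The element $z''$ is also determined by $AA'$ and by $BB'$, so $z''\preceq zz'$ by \eqref{meet}. By symmetry $(z,z',z'')$ is a sum triple, and $z$ is additive.

Finally $I(A;B|z)=0$, so by \eqref{meet} every common lower bound of $A$ and $B$ lies below $z$. Thus $z=A\wedge B$, which proves the claim.

\step{Step 5: An exact code.}
As in the classical coordinatization of modular lattices, we use the complements of a fixed element as symbols. For $A\in\mathcal M$ with $A\preceq V$, put
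\begin{align*}
S(A)=\{Z\in\mathcal M:\ Ze\equiv Ae,\ h(Z)=h(A)\}.
\end{align*}
Since $e$ is independent of $V$, it is independent of every $Z\in S(A)$.

For $B\preceq A$ in $\mathcal M$ and $Z\in S(A)$, define the restriction $Z_B=Z\wedge(Be)$. By \eqref{valuation}, $h(Z_B)=h(B)$. As $Z_B$ is independent of $e$, we get $Z_Be\equiv Be$, so $Z_B\in S(B)$. Restriction is transitive.

Suppose that $A$ is the union of independent $A_1,\dots,A_l\in\mathcal M$. We claim that restriction is a bijection
\begin{align}
\label{product}
S(A)\longrightarrow S(A_1)\times\cdots\times S(A_l).
\end{align}
Given $Z_i\in S(A_i)$, their union $Z$ has $Ze\equiv Ae$ and $h(Z)\le h(A)$. Since $h(Ze)=h(A)+1$, equality holds and $Z\in S(A)$. Moreover $Z_i\preceq Z_{A_i}$ and the ranks agree, so $Z_i\equiv Z_{A_i}$. This proves surjectivity. Every $Z\in S(A)$ determines the union of its restrictions, and we have just seen that this union has rank $h(A)$. So $Z$ is equivalent to it, which proves injectivity.

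Put $S_k=S(x_k)$. Apply \eqref{product} to the three ways of generating $x_{\Gamma_k}$ by two of its points. This shows that $S(x_{\Gamma_k})$ is the graph of a map
\begin{align*}
\phi_k:S_k\times S_{k+1}\to S_{k+n+1}
\end{align*}
that is bijective in each argument when the other is fixed. Call $(w_k)\in\prod_kS_k$ a \emph{word} if $w_{k+n+1}=\phi_k(w_k,w_{k+1})$ for all $k\in\ZZ_K$. The restrictions of any $Z\in S(V)$ form a word. So \eqref{product} with $A=V$ gives the following property.
\begin{itemize}
\item[(P)] Arbitrary symbols at $n+1$ consecutive positions extend to a word.
\end{itemize}
Each $S_k$ contains $x_k$, and $S_0$ contains the distinct elements $x_0$ and $f$. The polymatroid is not needed any more.

\step{Step 6: The alphabets are abelian groups.}
Define $\psi_k:S_k\times S_{k+n}\to S_{k-1}$ by $\phi_{k-1}(\psi_k(a,c),a)=c$. This map is also bijective in each argument. Given a row of arbitrary symbols $a_j\in S_{k+j}$, form the triangular array
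\begin{align*}
a_j^0=a_j,\qquad a_j^{t+1}=\phi_{k+j+t(n+1)}(a_j^t,a_{j+1}^t).
\end{align*}
By (P), the entries $a_j^t,\dots,a^t_{j+n}$ occupy positions $i,\dots,i+n$ of a word, where $i=k+j+t(n+1)$. The entry $a_j^{t+n}$ is the symbol of that word at position $i+n(n+1)=i-1$. Hence
\begin{align}
\label{apex}
a_j^{t+n}=\psi_i(a_j^t,a_{j+n}^t).
\end{align}
Take a row of $n+2$ symbols, and write $a,b,c,d$ for $a_0,a_1,a_n,a_{n+1}$. These four symbols are arbitrary, since $n\ge2$. Computing $a_0^{n+1}$ in two ways gives
\begin{align}
\label{medial}
\nonumber
&\phi_{k-1}\big(\psi_k(a,c),\psi_{k+1}(b,d)\big)\\
&\qquad=\psi_{k+n+1}\big(\phi_k(a,b),\phi_{k+n}(c,d)\big).
\end{align}
This is the generalized bisymmetry equation \cite{ABH}. We solve it by the Eckmann--Hilton argument.

Fix one word and call all its symbols $0$. Equation \eqref{medial} involves nine sets, which we treat as distinct: four for the variables, four for the intermediate values, and the set $G$ of final values. Identify each of the first eight with $G$ by setting the other arguments to $0$. For a variable, the two sides of \eqref{medial} give the same identification. The six maps become operations on $G$ with two-sided identity $0$, and \eqref{medial} reads
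\begin{align*}
(a\circ_1c)*(b\circ_2d)=(a*_1b)\circ(c*_2d).
\end{align*}
Setting two variables to $0$, in the six possible ways, shows that all six operations coincide and are commutative. Setting only $c=0$ gives associativity. The operation is bijective in each argument, so $G$ is an abelian group.

Thus the three alphabets of each triad $\Gamma_k$ have abelian group structures, with the chosen zeros, for which the graph of $\phi_k$ is a subgroup. These structures are unique. Indeed, $\phi_k(a,0)+\phi_k(0,b)=\phi_k(a,b)$ fixes the addition on $S_{k+n+1}$, and $\phi_k(\cdot,0)$ and $\phi_k(0,\cdot)$ must be isomorphisms.

In \eqref{medial}, the variable $a$ is shared by $\psi_k$ and $\phi_k$. So $\Gamma_{k-1}$ and $\Gamma_k$ induce the same addition on $S_k$. The variable $c$ is shared by $\psi_k$ and $\phi_{k+n}$. So $\Gamma_{k-1}$ and $\Gamma_{k+n}$ induce the same addition on $S_{k+n}$. As $k$ is arbitrary, the three triads through any position agree. Hence every $S_k$ is an abelian group and every $\phi_k$ is a homomorphism.

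\step{Step 7: Binomial coefficients.}
Let $M=\bigoplus_kS_k$, which is nonzero. Define automorphisms $P,Q$ of $M$ by $Pa=\phi_k(a,0)$ for $a\in S_k$ and $Qb=\phi_k(0,b)$ for $b\in S_{k+1}$. Then $\phi_k(a,b)=Pa+Qb$. In the array of Step 6 we have $a_0^n=\sum_jB_ja_j$, where $B_j$ is the sum of the $\binom nj$ ordered products of $j$ factors $Q$ and $n-j$ factors $P$. By \eqref{apex},
\begin{align*}
P\sum_{j=0}^nB_ja_j+Qa_0=a_n
\end{align*}
for all $k$ and all $a_j\in S_{k+j}$.

The terms in $a_n$ give $PQ^n=1$, so $P$ and $Q$ commute. For $0<j<n$, the terms in $a_j$ then give $\binom njP^{n-j+1}Q^j=0$. So $\binom njM=0$ for all these $j$. Since $M\neq0$, some prime $p$ divides all these binomial coefficients. That is,
\begin{align*}
(1+z)^n=1+z^n\quad\text{in }\mathbb F_p[z].
\end{align*}
Write $n=p^\ell m$ with $p\nmid m$. The coefficient of $z^{p^\ell}$ in $(1+z)^n=(1+z^{p^\ell})^m$ is $m\ne0$. Hence $n=p^\ell$. \qed

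\section*{APPENDIX C}
\subsection*{Proof of Lemma \ref{lemma5}}

Replace each index $k$ by $-k$. The decoding condition becomes
\begin{align*}
x_k\preceq x_{[k+n:k+K-n-1]}.
\end{align*}
So any $K-n-1$ consecutive members determine $V$. By \eqref{storage} they are independent points, and $h(V)=K-n-1$.

\step{Step 1: The dual polymatroid.}
For $A\subseteq\ZZ_K$ put $\rho(A)=|A|+h(x_{A^c})-h(V)$. For $a\notin A$,
\begin{align}
\label{dual}
\rho(a|A)=1-h(x_a|x_{(Aa)^c}).
\end{align}
So $\rho$ is a polymatroid. We do not claim that it is almost entropic. Any $n+1$ consecutive indices are independent points for $\rho$, and $\rho(\ZZ_K)=n+1$.

Let $J_k=[k-n:k+n-1]\setminus\{k\}$. The decoding condition and \eqref{dual} give $\rho(k|J_k)=1$, so $\rho(J_k)\le n$. Thus $[k-n:k-1]$ determines $J_k$ in $\rho$. Taking $k=i-j$, we get
\begin{align*}
i\preceq_\rho[i-j-n:i-j-1]\quad\text{for }j\in[1:n-1].
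\end{align*}
By induction on $j$, this implies $i\preceq_\rho[i-n-1:i-j-1]$. For the inductive step, apply \eqref{meet} to $[i-n-1:i-j]$ and $[i-j-n:i-j-1]$, whose union consists of $n+1$ consecutive indices. The case $j=n-1$ gives $i\preceq_\rho\{i-n-1,i-n\}$. So the indices form a Singer family for $\rho$, and Lemma \ref{lemma4} applies to it.

\step{Step 2: Replacing one triad.}
Let $\Gamma$ be a triad. We have $h(V|x_{\Gamma^c})=3-\rho(\Gamma)=1$. By \eqref{dual}, $h(x_a|x_{\Gamma^c})=1$ for each $a\in\Gamma$. Copy $V$ over $x_{\Gamma^c}$. For each $a\in\Gamma$, the point $\bar x_a$ is independent of all earlier elements, and $x_a$ is independent of $\bar V$. We claim that
\begin{align}
\label{coplanar}
h(x_a\bar x_ax_b\bar x_b)=3\quad\text{for distinct }a,b\in\Gamma .
\end{align}
The argument uses only the Singer property of $\rho$, which is preserved by translations and by multiplication by $n$. By \eqref{rotate}, it is therefore enough to take $\Gamma=\Gamma_0$ and prove that $\bar x_0\preceq\bar x_1x_0x_1$.

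Call $A\subseteq[2:K-1]$ \emph{dispensable} if $\bar x_0\preceq\bar x_1x_{A^c}$. Subsets of dispensable sets are dispensable. We must show that $[2:K-1]$ is dispensable, and we use two facts.

First, $T_k$ is dispensable for $k\in[1:n]$. By Lemma \ref{lemma4}(iii), $\rho(0|T_k)=\rho(1|T_k)=1$. So $0,1\notin T_k$, and by \eqref{dual}, $x_0$ is determined by the members with indices outside $T_k\cup\{0\}$. The same holds in the copy. Since $n+1\in T_k$, the only one of these members that has changed is $x_1$.

Second, let $A$ and $B$ be dispensable, with
\begin{align}
\label{modular}
\rho(A)+\rho(B)=\rho(A\cup B)+\rho(A\cap B).
\end{align}
Then $A\cup B$ is dispensable. Indeed, \eqref{modular} says that $I(x_{A^c};x_{B^c}|x_{(A\cup B)^c})=0$. This remains true after conditioning also on $\bar x_1$, which is independent of $V$. Now apply \eqref{meet}.

Taking $A=[2:n+1]\subseteq T_1$ and $B=[3:n+2]\subseteq T_2$ shows that $[2:n+2]$ is dispensable.

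Next, $\Gamma_w\subseteq T_k$ whenever $w=k+i+tn$ with $0\le t<i\le n-1$. For fixed $t\in[0:n-2]$, as $i$ and $k\in[1:n]$ vary, $w$ runs through $[tn+t+2:tn+2n-1]$. These intervals cover $[2:n^2-1]$. So $\Gamma_w$ is dispensable for all $w\in[2:n^2-1]$.

The sets $A=[2:w+n]$ and $B=\Gamma_w$ satisfy \eqref{modular}, because $A\cap B=\{w,w+1\}$ determines $B$ in $\rho$. Their union is $[2:w+n+1]$. Induction on $w$ shows that $[2:K-1]$ is dispensable, which proves \eqref{coplanar}.

The three points of $x_\Gamma$ are independent, since they lie among $n+2\le n^2$ consecutive members. By \eqref{coplanar}, $x_\Gamma$ and one $\bar x_a$ determine $\bar x_\Gamma$, so $h(x_\Gamma\bar x_\Gamma)=4$. Hence the three pairs $x_a\bar x_a$ satisfy the three-line condition. Let $\delta$ be the point given by Lemma \ref{lemma2}.

For distinct $a,b\in\Gamma$, each of $x_a$ and $\bar x_a$ is independent of $x_b\bar x_b$, and so of $\delta$. Thus $(x_a,\bar x_a,\delta)$ is a sum triple for each $a\in\Gamma$. Since $\bar x_a\preceq x_a\delta$, the point $\delta$ is independent of the set of all elements present before the copy.

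\step{Step 3: Replacing all triads.}
Perform Step 2 for $\Gamma_0,\dots,\Gamma_{K-1}$, each time on the latest copy. This gives points $\delta_0,\dots,\delta_{K-1}$ and a last copy $V^*$. We have
\begin{align*}
h(\delta_0\cdots\delta_{K-1}|VV^*)&\ge h(\delta_0\cdots\delta_{K-1}|V)-h(V^*)\\
&=K-n^2=n+1.
\end{align*}
Position $k$ is replaced exactly three times, by the triads $\Gamma_k,\Gamma_{k-1},\Gamma_{k-n-1}$ in some order. Let $u_0,u_1,u_2,u_3$ be its successive occupants, with $u_0\in V$ and $u_3\in V^*$. Each consecutive pair forms a sum triple with one of $\delta_k,\delta_{k-1},\delta_{k-n-1}$. Given $u_0$ and $u_3$, any two of these three points determine $u_1$ and $u_2$, and hence the third.

So $(\delta_{-k})_k$ is a Singer family of order $n$ in the contraction by $VV^*$. This contraction is almost entropic by Lemma \ref{lemma1}(a). \qed

\section*{APPENDIX D}
\subsection*{Proof of Lemma \ref{lemma6}}

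Let $\mathbb A=\{v\in\ZZ^3:v_1+v_2+v_3=0\}$, and put $\|v\|=\frac12\sum_i|v_i|$ for $v\in\ZZ^3$. On $\mathbb A$ this equals $\max_i|v_i|$. For $\alpha\in\ZZ^3$, the \emph{triangle}
\begin{align*}
\tau(\alpha)=\{v\in\mathbb A:v_i\ge\alpha_i\text{ for all }i\}
\end{align*}
has \emph{size} $1-\sum_i\alpha_i$. It is nonempty exactly when its size is positive. Define $\pi:\mathbb A\to\ZZ_K$ by $\pi(v)=v_2+(n+1)v_3$. The images of the triangles of size $2$ are the triads.

Call $J\subseteq\ZZ_K$ \emph{dependent} if $|J|\ge n+2$, or if $|J\cap\pi(\tau)|>s$ for some triangle $\tau$ of size $s\in[1:n]$. We show that these are the dependent sets of a matroid.

\step{Step 1: The kernel of $\pi$.}
The kernel $\Lambda$ contains the three cyclic shifts of $(n,-n-1,1)$. They generate a subgroup of $\mathbb A$ of index $(n+1)^2-n=K$, so they generate $\Lambda$. Thus $\Lambda$ consists of the vectors $\lambda$ with $\lambda_i=n\mu_i-\mu_{i-1}$, where $\mu\in\mathbb A$ and $i$ is taken modulo $3$.

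If $|\mu_i|$ is maximal, then $\mu_i\mu_{i-1}\le0$. Hence $\|\lambda\|\ge n\|\mu\|$. So the only nonzero vectors of $\Lambda$ of norm less than $2n$ are the three cyclic shifts above and their negatives. These six \emph{short vectors} have norm $n+1$.

\step{Step 2: Overlaps of two triangles.}
Let $\tau(\alpha)$ and $\tau(\alpha')$ have sizes $s,s'\in[1:n]$, and put $\gamma=\alpha-\alpha'$. For $\lambda\in\Lambda$, taking coordinatewise maxima shows that $\tau(\alpha)\cap\tau(\alpha'+\lambda)$ is a triangle of size
\begin{align*}
\sigma_\lambda=\tfrac12(s+s')-\|\gamma-\lambda\|.
\end{align*}
Taking minima shows that $\tau(\alpha)\cup\tau(\alpha'+\lambda)$ lies in a triangle of size $s+s'-\sigma_\lambda$. Let $N=\{\lambda\in\Lambda:\sigma_\lambda\ge1\}$. We claim that
\begin{align}
\label{overlap}
\sum_{\lambda\in N}\sigma_\lambda\le s+s'-n-1\quad\text{if }|N|\ge2 .
\end{align}
Every $\lambda\in N$ has $\|\gamma-\lambda\|\le n-1$. So distinct members of $N$ differ by a short vector, and $|N|\le3$.

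\textit{Case (i)}: $|N|=2$. The triangle inequality gives $\sum_{\lambda\in N}\|\gamma-\lambda\|\ge n+1$, which is \eqref{overlap}.

\textit{Case (ii)}: $|N|=3$. Then $N$ is a translate of
\begin{align*}
\pm\{(0,0,0),\ (n,-n-1,1),\ (n+1,-1,-n)\}.
\end{align*}
In each coordinate $i$, the three values have range $n+1$. Their medians $m_i$ satisfy $\sum_im_i=\pm(n-1)$. We have $\sum_{\lambda\in N}|\gamma_i-\lambda_i|\ge n+1+|\gamma_i-m_i|$ and $\sum_i\gamma_i=s'-s$. Hence
\begin{align*}
2\sum_{\lambda\in N}\|\gamma-\lambda\|\ge3(n+1)+(n-1)-|s-s'| .
\end{align*}
So $\sum_{\lambda\in N}\sigma_\lambda\le s+s'+\max(s,s')-2n-1$, which implies \eqref{overlap}.

\step{Step 3: Circuit elimination.}
Let $C\ne C'$ be minimal dependent sets with a common element $v$. We must show that $J=(C\cup C')\setminus\{v\}$ is dependent. Since $|J|\ge\max(|C|,|C'|)$, we may assume that $|C|,|C'|\le n+1$. By minimality, $C\subseteq\pi(\tau(\alpha))$ and $C'\subseteq\pi(\tau(\alpha'))$ for triangles of sizes $s=|C|-1$ and $s'=|C'|-1$.

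The set $C\cap C'$ is nonempty and not dependent. It is covered by the images of the overlaps of Step 2. So $N\ne\emptyset$ and $|C\cap C'|\le\sum_{\lambda\in N}\sigma_\lambda$. Therefore
\begin{align*}
|J|\ge s+s'+1-\sum_{\lambda\in N}\sigma_\lambda .
\end{align*}
If $|N|\ge2$, then $|J|\ge n+2$ by \eqref{overlap}. If $N=\{\lambda\}$, then $J$ lies in the image of a triangle of size $s+s'-\sigma_\lambda<|J|$. Either this size is at most $n$, or $|J|\ge n+2$. In every case $J$ is dependent, so we have a matroid.

\step{Step 4: The Singer property.}
The image of a triangle of size $s\le n$ is a translate of
\begin{align*}
\{j+t(n+1):\ j,t\ge0,\ j+t\le s-1\}\subseteq[0:n^2-1].
\end{align*}
These integers have only $s$ residues modulo $n+1$. A window of $n+1$ consecutive elements of $\ZZ_K$ meets $[0:n^2-1]$ in an ordinary interval of integers, whose members are distinct modulo $n+1$. So the window contains at most $s$ points of the image.

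Hence any $n+1$ consecutive elements are independent, and the matroid has rank $n+1$. Each triad $\Gamma_k$ is dependent while $\{k,k+1\}$ is independent, so $k+n+1\preceq\{k,k+1\}$. \qed

\end{document}
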